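# Long-Term Rehearsal Learning over Overlapping Windows: The Optimal Tolerance and When Quadratic Programming Attains It

Claude

*Autonomous unpublished manuscript*

## Abstract

Rehearsal learning addresses *avoiding undesired future* (AUF) by altering variables so that outcomes fall in a desired region. For the average over one time window, Du et al. [1] proved that a quadratic programming (QP) reformulation is optimal. This paper asks what happens when trailing averages of several lengths must stay in their regions in every round. Under Gaussian noise, in any dimension and for any symmetric convex region, we show that the smallest tolerance that can be kept for $n$ rounds with probability $1-\delta$ is $\rho\sqrt{2\log(n/\delta)}$, up to an explicit lower-order term. Here $\rho$ is a maximum of nested square roots, indexed by the ways of subtracting window lengths from one another. For affine policies, $\rho$ is replaced by $\sqrt\kappa$, where $\kappa$ is a Mahler measure and also the least achievable variance. We determine exactly when $\rho^2=\kappa$. If all averages share one region, this happens if and only if the shortest window divides the others. If $k\ge2$ window sums share one region, then always
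$$\frac{7+2\sqrt5}{9}\le\rho^2<\frac43\le\frac{2k}{k+1}\le\kappa<2 .$$
A nonlinear policy then lasts for a power of the best affine policy's lifetime that exceeds $3k/(2k+2)$.

## 1 Introduction

A forecast of an undesired outcome is useful mainly if something can be done about it. Choosing what to do is the AUF problem [2], and *rehearsal learning* [3] approaches it through the influence relations among variables. Du et al. [1] introduced a long-term version, whose target is the average outcome over a fixed window. They showed that a QP, which centers the predicted average, maximizes the AUF probability. Their far-sighted method FarMuR reduces the variance of a $w$-round average to order $1/w^2$, whereas their greedy method GMuR attains $1/w$.

Consider a plant whose trailing 7-day and 30-day average discharges are inspected daily. Each outcome belongs to 37 inspected windows, and a correction made for one window disturbs the others. Appendix A of [1] suggests moving the horizon forward with time, but does not examine this conflict. We ask: *how accurately can all windows be controlled at once, and does variance reduction still give the best policy?*

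There are three difficulties. (i) Overlapping windows imply constraints on windows that are never inspected, and these imply further constraints without end. (ii) The horizon may be exponentially long in the tolerance, so a policy must recover from past shocks. (iii) A lower bound must cover all nonlinear policies.

Our contributions are as follows.

1. We find the optimal tolerance over all policies, with a non-asymptotic error bound and an explicit policy (Thm. 3.3). The result also covers scalar symmetric log-concave noise.
2. We find the optimal tolerance of affine policies, and show that no policy has smaller variance than the best affine one (Thm. 3.4).
3. We characterize the window systems for which affine policies are optimal to first order (Thm. 3.5).
4. We give sharp bounds on both constants when the window sums have equal tolerances (Thm. 3.6).

## 2 Preliminaries

We use the linear structural rehearsal model of [1]. In round $t$, the decision maker sees the previous variables $\mathbf v_{t-1}$ and a context $\mathbf x_t$, and chooses an alteration $\mathbf z_t$. By the one-round case of [1, Prop. 3.1], the outcome in $\mathbb R^d$ is
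$$\mathbf Y_t=\mathbf M\mathbf x_t+\mathbf N\mathbf v_{t-1}+\mathbf H\mathbf z_t+\varepsilon_t .$$
Desired regions are dilates of an origin-symmetric convex body $\mathcal K$, translated to a center $\mathbf s$. We write $|\cdot|$ for the Euclidean norm and set $\operatorname{sgn}0=1$.

**Assumption 2.1.** As in [1, Thm. 3.4], the parameters are known, alterations are unconstrained, and $\mathbf H$ has full row rank. The sequence $(\varepsilon_t)$ is i.i.d. and independent of all other sources of randomness. One of the following holds.

- **(G)** $\varepsilon_t\sim\mathcal N(0,I_d)$, and the largest Euclidean ball in $\mathcal K$ has radius 1. Put $q(b)=\sqrt{2b}$ and $\mu=\sqrt d$.
- **(LC)** $d=1$, $\mathcal K=[-1,1]$, and $\varepsilon_t$ has a symmetric log-concave density. Define $q$ by $\mathbb P(|\varepsilon_t|>q(b))=e^{-b}$ with $q(0)=0$, and put $\mu=0$.

Any nonsingular Gaussian noise reduces to (G) by changing coordinates and rescaling $\mathcal K$. In both cases $q$ is continuous, increasing and concave with $q(0)=0$, hence subadditive. There is also a unit vector $u$ such that
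$$\{y:|y|\le1\}\subseteq\mathcal K\subseteq\{y:|\langle u,y\rangle|\le1\}.\tag{1}$$

Let $C_t=\sum_{i=1}^t(\mathbf Y_i-\mathbf s)$. Then
$$C_t=m_t+\varepsilon_t,$$
and full row rank lets the decision maker choose $m_t$ freely before $\varepsilon_t$ is revealed. A *policy* is any rule for this choice. We set $C_t=m_t=\varepsilon_t=0$ for $t\le0$.

A policy is *affine* if $m_t=\zeta_t+\sum_{i<t}K_{ti}\varepsilon_i$, where the $K_{ti}$ are deterministic and $\zeta_t$ depends only on the other sources of randomness. This class includes GMuR, FarMuR and their receding-horizon or reweighted least-squares variants.

## 3 The proposed approach

Sec. 3.1 states the problem, and Sec. 3.2 recasts it in terms of trees. Sec. 3.3 gives two policies, which Sec. 3.4 analyzes. The proofs are in Appx. B.

### 3.1 Formulation

Let $W$ be a finite nonempty set of window lengths, let $L=\max W$, and fix weights $a_w\in[1,L]$. At tolerance $r$, the AUF probability is
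$$\mathbb P_{\rm AUF}=\mathbb P\Big(\frac1w\sum_{i=t-w+1}^t\mathbf Y_i\in\mathbf s+\frac{ra_w}{w}\mathcal K\ \text{ for all } w\in W,\ w\le t\le n\Big).$$
Each constraint says that $C_t-C_{t-w}\in ra_w\mathcal K$. The choice $a_w=w$ gives all averages the same region. The choice $a_w=1$ demands from every window the $1/w$ accuracy that FarMuR gives a single window.

For $0<\delta\le1/2$, let $r^\star(n,\delta)$ be the infimum of the $r$ at which some policy achieves $\mathbb P_{\rm AUF}\ge1-\delta$. Define $r^{\rm aff}(n,\delta)$ likewise for affine policies.

### 3.2 Tree reformulation of the AUF problem

Two windows $x>y$ ending in round $t$ require $C_t$ to be close to both $C_{t-x}$ and $C_{t-y}$. Those two values must therefore be close to each other, which constrains an earlier window of length $x-y$. Trees record the repetition of this step.

**Definition 3.1.** A *difference tree* is a finite rooted binary tree with positive integer labels. Each leaf has a label in $W$. Each internal node has two children with labels $x>y$, and has label $x-y$.

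For a difference tree $T$, write $\lambda(T)$ for the root label, $|T|$ for the number of leaves, and $a(T)$ for the sum of $a_w$ over the leaves. We write $T=(T_1,T_2)$ when the root has subtrees $T_1,T_2$. Define
$$g_T(b)=\max\Big\{\sum_{v\in T}q(\eta_v):\ \eta_v\ge0,\ \sum_{v\in\pi}\eta_v\le b\text{ for every root-to-leaf path }\pi\Big\},$$
$$\Gamma(b)=\sup_T\frac{g_T(b)}{a(T)}.$$
Here $b$ is a budget of log-improbability for the noise. The policy decides which branch is endangered, so the noise pays along only one path. Fixing the root variable gives
$$g_{(T_1,T_2)}(b)=\max_{0\le\eta\le b}\big[q(\eta)+g_{T_1}(b-\eta)+g_{T_2}(b-\eta)\big].\tag{2}$$

**Proposition 3.2.** *Let $f(\text{leaf})=1$ and $f((T_1,T_2))=\sqrt{1+(f(T_1)+f(T_2))^2}$. Then the maximum*
$$\rho=\max_T\frac{f(T)}{a(T)}$$
*over all difference trees is attained. Under (G), $g_T(b)=f(T)\sqrt{2b}$ and $\Gamma(b)=\rho\sqrt{2b}$.*

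### 3.3 Rehearsal learning methods for overlapping windows

**A spectral approach.** Integrals in $z$ are over the unit circle with its uniform probability measure. For a probability vector $p$ on $W$, put
$$\Lambda_p(z)=\sum_{w\in W}\frac{p_w}{a_w^2}|1-z^w|^2,\qquad\kappa=\max_p\ \exp\int\log\Lambda_p .$$
The maximum exists because the integral is finite and, by Fatou's lemma, upper semicontinuous in $p$. Fix a maximizer $p$. By the Fejér–Riesz theorem and Jensen's formula, $\Lambda_p=\kappa|P|^2$ on the circle. Here $P=1+\sum_{j\ge1}P_jz^j$ is a real polynomial of degree $\max\operatorname{supp}p$ with no zeros in the open unit disc, so $\int\log|P|=0$. The *spectral policy* is the affine rule
$$m_t=-\sum_{j\ge1}P_jC_{t-j}.$$

**A budgeted approach.** The second policy tracks how improbable the recent noise has been, and guards only against what the remaining budget allows. With $b=\log(n/\delta)$, set
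$$B=b+2,\quad N=\lceil2L^2(2B+3)\rceil,\quad\tau=\mu+q(\log(NLB)),\quad r=\Gamma(B)+3\tau .$$

**Algorithm 1** (budgeted rehearsal, $d=1$). Put $\eta_t=0$ for $t\le0$. In round $t$:

1. For each difference tree $T$ with $|T|\le N$, compute
$$B_t(T)=B-\sum_{i=t-(N-|T|)L}^{t-1}\eta_i,\qquad\Delta_t(T)=ra(T)-(2|T|-1)\tau-g_T(B_t(T)).$$
2. Let $m_t$ be the midpoint of the intersection of the intervals with centers $C_{t-\lambda(T)}$ and radii $\Delta_t(T)$. If some $B_t(T)$ is negative or the intersection is empty, put $m_t=0$.
3. Observe $\varepsilon_t$ and record the charge $\eta_t=\min\{\eta\ge0:|\varepsilon_t|\le\tau+q(\eta)\}$.

For $d\ge2$, run Alg. 1 for each unit vector $\theta$ on the scalar sequence $\varepsilon^\theta_t=|\varepsilon_t|\operatorname{sgn}\langle\theta,\varepsilon_t\rangle$, and play $m_t=\int\theta\,m_t^\theta\,d\nu(\theta)$. Here $\nu$ is the rotation-invariant measure on the sphere with $\int|\langle u,\theta\rangle|\,d\nu=1$.

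### 3.4 Theoretical analysis

**Theorem 3.3** (all policies). *Let $b=\log(n/\delta)$ and suppose $n\ge4L\lceil b\rceil$. Under Ass. 2.1,*
$$|r^\star(n,\delta)-\Gamma(b)|\le c_0\big(\mu+q(\log(L+b))\big)$$
*for an absolute constant $c_0$, and budgeted rehearsal attains the upper bound. In particular, under (G),*
$$r^\star(n,\delta)=\rho\sqrt{2b}+O\big(\sqrt d+\sqrt{\log(L+b)}\big).$$

The leading term depends on neither the dimension nor the shape of $\mathcal K$. The remaining results assume (G).

**Theorem 3.4** (variance and affine policies).

*(i) The minimum over all policies of $\sup_{w\in W,\,t\ge w}\operatorname{Var}\langle u,C_t-C_{t-w}\rangle/a_w^2$ equals $\kappa$.*

*(ii) For fixed $W$, $(a_w)$, $d$ and $\delta$, we have $r^{\rm aff}(n,\delta)=(1+o(1))\sqrt{2\kappa\log(n/\delta)}$ as $n\to\infty$.*

*The spectral policy attains both.*

Thus nonlinearity cannot reduce the variance. Apart from one degenerate case, it does reduce the tolerance.

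**Theorem 3.5** (when affine policies suffice). *Always $\rho^2\le\kappa$. Equality holds if and only if there is $w_0\in W$ such that*
$$w_0\mid w\quad\text{and}\quad a_w^2/w\ge a_{w_0}^2/w_0\qquad\text{for all }w\in W.$$

In the equality case, the rule $m_t=C_{t-w_0}$ is optimal to first order. This rule solves the QP of [1] for the window of length $w_0$ that ends in round $t$. For $a_w=w$, the condition says that the shortest window divides the others. For $a_w=1$, it says that there is only one window length.

**Theorem 3.6** (size of the gap). *Let $a_w=1$ for all $w$, and let $k=|W|\ge2$. Then*
$$\frac{7+2\sqrt5}{9}\le\rho^2<\frac43\le\frac{2k}{k+1}\le\kappa<2 .$$
*For $W=\{1,2\}$, the first inequality is an equality. For $W=\{1,\dots,k\}$, we have $\rho^2\ge\frac43(1-4^{-k})$ and $\kappa=\frac{2k}{k+1}$.*

Call the longest horizon with $\mathbb P_{\rm AUF}\ge1/2$ the *lifetime*. As $r\to\infty$, the optimal lifetime is $\exp((1+o(1))r^2/(2\rho^2))$, and the best affine lifetime is $\exp((1+o(1))r^2/(2\kappa))$. For any $k\ge2$ windows with $a_w=1$, the ratio of the exponents is $\kappa/\rho^2>3k/(2k+2)$.

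## 4 Related work

**Rehearsal learning.** The closest work is Du et al. [1], whose model and single-window objective we extend. Other recent work removes parametric assumptions [4] or replaces the graph by an order [5]. To our knowledge, overlapping windows have not been studied in this framework.

**Stochastic control.** Spectral factorization is the classical tool of minimum-variance control [6]. The link between variance and exit times under linear feedback appears in residence time control [7]. Thm. 3.4 applies these ideas, together with a Szegő-type determinant bound. The integral $\int\log\Lambda_p$ is the tree entropy [8] of a weighted graph on $\mathbb Z$.

Small-noise escape problems are known to lead to games against energy-limited disturbances [9, 10]. Nonlinear controllers are also known to beat linear ones under a peak-to-peak criterion [11]. Our contribution is an explicit solution of the game for every window system, with non-asymptotic error, and the comparison in Thms. 3.5 and 3.6.

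**Robust optimization and planning.** Deriving implied constraints in pairs is Fourier–Motzkin elimination. It is used for adjustable decisions in [12], and similar propagation underlies dynamic controllability of temporal networks [13]. Uncertainty budgets are standard [14]. Our passage from $d=1$ to general $d$ uses the classical representation of the Euclidean ball as a zonoid [15].

## 5 Examples

We ran no simulations. The following values, for $a_w=1$, come from the theorems.

| $W$ | $\rho^2$ | $\kappa$ | Lifetime power $\kappa/\rho^2$ |
|---|---|---|---|
| $\{w\}$ | $1$ | $1$ | $1$ |
| $\{1,2\}$ | $(7+2\sqrt5)/9\approx1.275$ | $4/3$ | $\approx1.046$ |
| $\{1,\dots,12\}$ | within $10^{-7}$ of $4/3$ | $24/13$ | $\approx1.385$ |

With a common region ($a_w=w$), the QP rule is optimal to first order for 7-day and 28-day averages. For 7-day and 30-day averages, no affine policy is.

The noise law also matters. For standard Laplace noise, $q(b)=b$ and $g_T(b)=|T|b$. Hence $\Gamma(b)=b/\min_wa_w$, and additional windows cost nothing to first order.

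## 6 Conclusion

Under Gaussian noise, the best variance over overlapping windows is governed by a Mahler measure, while the best AUF guarantee is governed by difference trees. The two agree exactly when serving one window serves them all. In every other case, a policy that accounts for the improbability of recent noise outlasts all affine policies by a factor exponential in $r^2$.

## References

[1] W.-B. Du, T. Qin, T.-Z. Wang, Z.-H. Zhou. Variance-reduced long-term rehearsal learning with quadratic programming reformulation. *NeurIPS*, 2025.

[2] Z.-H. Zhou. Rehearsal: Learning from prediction to decision. *Frontiers of Computer Science*, 2022.

[3] T. Qin, T.-Z. Wang, Z.-H. Zhou. Rehearsal learning for avoiding undesired future. *NeurIPS*, 2023.

[4] W.-B. Du, T.-Z. Wang, H.-J. Ye, Z.-H. Zhou. Non-parametric rehearsal learning via conditional mean embeddings. arXiv:2605.08999, 2026.

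[5] Y.-X. Tao, T.-Z. Wang, Z.-H. Zhou. Order-based rehearsal learning. arXiv:2605.04955, 2026.

[6] K. J. Åström. *Introduction to Stochastic Control Theory*. Academic Press, 1970.

[7] S. M. Meerkov, T. Runolfsson. Residence time control. *IEEE Trans. Automatic Control*, 1988.

[8] R. Lyons. Asymptotic enumeration of spanning trees. *Combinatorics, Probability and Computing*, 2005.

[9] P. Dupuis, H. J. Kushner. Minimizing escape probabilities: A large deviations approach. *SIAM J. Control Optim.*, 1989.

[10] P. Dupuis, W. M. McEneaney. Risk-sensitive and robust escape criteria. *SIAM J. Control Optim.*, 1997.

[11] A. A. Stoorvogel. Nonlinear $L_1$ optimal controllers for linear systems. *IEEE Trans. Automatic Control*, 1995.

[12] J. Zhen, D. den Hertog, M. Sim. Adjustable robust optimization via Fourier–Motzkin elimination. *Operations Research*, 2018.

[13] P. Morris, N. Muscettola, T. Vidal. Dynamic control of plans with temporal uncertainty. *IJCAI*, 2001.

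[14] D. Bertsimas, M. Sim. The price of robustness. *Operations Research*, 2004.

[15] E. D. Bolker. A class of convex bodies. *Trans. Amer. Math. Soc.*, 1969.

## A Discussion of our approach

The separation between the policy classes is asymptotic. We have not optimized $c_0$ and claim no advantage at short horizons. For bounded noise, the error term in Thm. 3.3 has the same order as the main term, so the theorem is not sharp there.

For $d=1$, Gaussian noise and integer weights, Alg. 1 need not enumerate trees. For each triple $(\lambda(T),|T|,a(T))$, only the largest $f(T)$ matters. Dynamic programming over $|T|$ finds these values with a number of operations polynomial in $L$ and $b$. For $d\ge2$, we make no efficiency claim about the integral over the sphere.

## B Proofs

### B.1 Proof of Prop. 3.2

By Cauchy–Schwarz, $\max_{0\le\eta\le b}[\sqrt{2\eta}+F\sqrt{2(b-\eta)}]=\sqrt{1+F^2}\sqrt{2b}$ for $F\ge0$. The formula for $g_T$ follows from (2) by induction.

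Define $\rho$ as the supremum. It is finite because $|T|\le f(T)\le2|T|-1$. The slack $\sigma(T)=\rho a(T)-f(T)$ is nonnegative, and we must show that it vanishes for some $T$. Since $\sqrt{1+F^2}-F\le1/(2F)$,
$$\sigma(T)\ge\sigma(T_1)+\sigma(T_2)-\frac1{2|T|}\qquad\text{for }T=(T_1,T_2).\tag{3}$$

Suppose first that $\sigma\ge\sigma_0>0$ on all trees, and fix an integer $J\ge1/\sigma_0$. Any $T$ has $j\ge|T|/J$ maximal subtrees with at most $J$ leaves. Each of its $j-1$ remaining nodes has more than $J$ leaves below it. By (3),
$$\sigma(T)\ge j\sigma_0/2\ge\sigma_0a(T)/(2JL).$$
This contradicts the definition of $\rho$. Hence $\inf\sigma=0$.

Let $\sigma_x$ be the infimum of $\sigma$ over trees with root label $x\in\{1,\dots,L\}$, and take the largest $x$ with $\sigma_x=0$. Choose trees with this label and with slack tending to 0. Every internal root has a child with a larger label, so (3) gives $\sigma(T)\ge\min_{x'>x}\sigma_{x'}-1/(2|T|)$ whenever $|T|\ge2$. The minimum is positive, so the chosen trees have bounded size. There are finitely many such trees, and one of them has slack 0. □

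### B.2 Proof of Thm. 3.3

**Lemma B.1.** *For $b,b'\ge0$, $c\ge1$ and integers $J\ge1$:*

*(a) $\mathbb P(|\varepsilon_t|>\mu+q(b))\le e^{-b}$.*

*(b) $\mathbb P(\langle u,\varepsilon_t\rangle\ge q(b)-2q(c))\ge e^{-b}(1-e^{-c})$.*

*(c) $\Gamma(b)\le2q(b)$ and $\Gamma(b+b')\le\Gamma(b)+2q(b')$.*

*(d) $\Gamma(b)\le\max_{|T|\le J}g_T(b)/a(T)+q(b/J)$.*

*Proof.* (a) This is Gaussian concentration under (G), and the definition of $q$ under (LC).

(b) For a standard normal $G$ and $x,y\ge0$,
$$\mathbb P(|G-x|\le y)=e^{-x^2/2}\,\mathbb E[\cosh(xG);|G|\le y]\ge e^{-x^2/2}(1-e^{-y^2/2}).$$
Taking $x=q(b)$ and $y=2q(c)$ proves the claim under (G). Under (LC), if $b\ge1$ the threshold is at most $q(b-1)$, so the probability is at least $e^{1-b}/2\ge e^{-b}$. If $b<1$ the threshold is at most $-q(c)$, so the probability is at least $1-e^{-c}$.

(c) The function $g_T$ maximizes a concave objective under constraints linear in $(\eta,b)$. It is therefore concave, and it is subadditive because $g_T(0)=0$. Also $g_T\le(2|T|-1)q\le2a(T)q$.

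(d) Take any $T$ and feasible $(\eta_v)$. Call a node *large* if more than $J$ leaves lie below it. Summing the path constraints over all leaves gives $\sum_{\rm large}\eta_v\le b|T|/J$. There are fewer than $|T|$ large nodes, so concavity gives $\sum_{\rm large}q(\eta_v)\le|T|q(b/J)\le a(T)q(b/J)$. The other nodes form subtrees with at most $J$ leaves, whose weights sum to $a(T)$. □

The hypothesis of the theorem implies $b>2$. By concavity of $q$, every term $q(O(\log(L+b)))$ below is $O(q(\log(L+b)))$.

**Upper bound.** By Lemma B.1(c), the tolerance $r$ of Alg. 1 is within the claimed error of $\Gamma(b)$. We show that it is met with probability at least $1-\delta$.

*Step 1: the budget is rarely exceeded.* Let $\ell=NL$. Subadditivity and Lemma B.1(a) give $\mathbb P(\eta_t>x)\le e^{-x}/(\ell B)$ for $x\ge0$. Hence $\mathbb E\exp((1-1/B)\eta_t)\le1+1/\ell$. By Markov's inequality, $\ell$ consecutive charges sum to more than $B$ with probability at most $e^{2-B}=\delta/n$. So, with probability at least $1-\delta$,
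$$\eta_{t-\ell+1}+\dots+\eta_t\le B\qquad\text{for all }t\le n.\tag{4}$$

*Step 2: Alg. 1 meets every constraint on any scalar sequence satisfying (4).* For $t\le n$ and $|T|\le N$, (4) gives $\eta_t\le B_t(T)\le B$. Since $ra(T)\ge g_T(B)+3\tau|T|$, we also have
$$\Delta_t(T)\ge\tau|T|.\tag{5}$$
We prove by induction on $t$ that
$$|m_t-C_{t-\lambda(T)}|\le\Delta_t(T)\qquad\text{whenever }|T|\le N.\tag{6}$$
For a single leaf, (6) and $|\varepsilon_t|\le\tau+q(\eta_t)$ give the required constraint
$$|C_t-C_{t-w}|\le ra_w.\tag{7}$$

For $t\le0$, (6) follows from (5). Assume it for all rounds before $t$. Finitely many intervals intersect if they intersect pairwise. So it suffices to show, for trees $T_1,T_2$ with at most $N$ leaves and labels $x\ge y$, that
$$|C_{t-y}-C_{t-x}|\le\Delta_t(T_1)+\Delta_t(T_2).\tag{8}$$
If $x=y$, this follows from (5). Otherwise put $T=(T_1,T_2)$ and $t'=t-y$, so that $t'-\lambda(T)=t-x$.

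Suppose $|T|\le N$. By (6) in round $t'$ and then (2),
$$|C_{t'}-C_{t-x}|\le\Delta_{t'}(T)+\tau+q(\eta_{t'})\le\sum_{j=1}^2\Big[ra(T_j)-(2|T_j|-1)\tau-g_{T_j}\big(B_{t'}(T)-\eta_{t'}\big)\Big].$$
Since $|T_j|<|T|$ and $1\le y\le L$, the interval $[t'-(N-|T|)L,\,t']$ lies in $[t-(N-|T_j|)L,\,t-1]$. Thus $B_t(T_j)\le B_{t'}(T)-\eta_{t'}$, and (8) follows because $g_{T_j}$ is nondecreasing.

Suppose $|T|>N$. We have $r\le2q(B)+3\tau\le(2B+3)\tau$. By (5), the right side of (8) is at least $\tau N\ge2L^2r$.

To bound the left side, note that $x-y$ lies in the subgroup of $\mathbb Z/L\mathbb Z$ generated by $W$. It is therefore congruent to a sum $S$ of fewer than $L$ elements of $W$, with repetitions allowed. As $0<x-y<L$, we have $S=x-y+jL$ with $0\le j<L$. So both $t'$ and $t-x$ descend to $t'-S$ in fewer than $L$ steps with lengths in $W$. By (7) in earlier rounds, each step changes $C$ by at most $rL$. The left side of (8) is thus at most $2L^2r$, which completes the induction.

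*Step 3: $d\ge2$.* All the sequences $\varepsilon^\theta$ have the same charges. On the event (4), every $C^\theta_t=m_t^\theta+\varepsilon_t^\theta$ therefore satisfies (7). Rotation invariance gives $\int\theta\,\varepsilon_t^\theta\,d\nu=\varepsilon_t$, so $C_t=\int\theta\,C_t^\theta\,d\nu$. For each unit vector $v$,
$$|\langle v,C_t-C_{t-w}\rangle|\le ra_w\int|\langle v,\theta\rangle|\,d\nu=ra_w .$$
By (1), all constraints hold.

**Lower bound.** By (1), we may project onto $u$ and treat $C_t$, $m_t$ and $\varepsilon_t$ as scalars. Fix a policy, a tolerance $r$, a tree $T$ and real numbers $(\xi_v)_{v\in T}$. For a node $v$ with subtree $T_v$ and label $\lambda_v$, put
$$D(v,t)=|m_t-C_{t-\lambda_v}|+\sum_{v'\in T_v}\xi_{v'}-ra(T_v).$$

A *descent* visits the root in some round $t_1\ge L$. Suppose it visits $v$ in round $t$, and the children of $v$ have labels $x>y$. Then in round $t+y$ it visits a child maximizing $D(\cdot,t+y)$. It reaches a leaf by round $t_1+(|T|-1)L$. A visit to $v$ in round $t$ is *bad* if $\operatorname{sgn}(m_t-C_{t-\lambda_v})\,\varepsilon_t\ge\xi_v$. Both the node and the sign are determined before $\varepsilon_t$ is revealed.

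**Lemma B.2.** *Suppose $\sum_v\xi_v\ge ra(T)$ and all visits are bad. Then $|C_t-C_{t-w}|\ge ra_w$, where $w$ is the label of the last node and $t$ is its round. If the first inequality is strict, so is the second.*

*Proof.* At the root, $D\ge0$. A bad visit gives $|C_t-C_{t-\lambda_v}|\ge|m_t-C_{t-\lambda_v}|+\xi_v$. At a leaf, this reads $|C_t-C_{t-w}|-ra_w\ge D(v,t)$. At an internal node, the children $v_1,v_2$ compare $m_{t+y}$ with $C_{t-\lambda_v}$ and with $C_t$. The triangle inequality gives $D(v_1,t+y)+D(v_2,t+y)\ge D(v,t)$. So $D$ stays nonnegative along the descent, and stays positive if it starts positive. □

Put $J=\lceil b\rceil$, $c=\log(3J)$ and $b'=b-\log(8JL)$. The hypothesis on $n$ gives $b'\ge0$. Let $|T|\le J$, let $(\eta_v)$ attain $g_T(b')$, and set $\xi_v=q(\eta_v)-2q(c)$. Suppose
$$r<g_T(b')/a(T)-4q(c).$$
Then $\sum_v\xi_v>ra(T)$. By Lemma B.1(b), symmetry of the noise, and induction from the leaves, all visits are bad with conditional probability at least
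$$\min_\pi\prod_{v\in\pi}e^{-\eta_v}(1-e^{-c})\ge e^{-b'}\Big(1-\frac1{3J}\Big)^J\ge\frac{4JL\delta}{n},$$
given any history before the descent.

Start a descent at the $L$-th round of each of $\lfloor n/(JL)\rfloor\ge n/(2JL)$ disjoint blocks of length $JL$. Lemma B.2 gives $\mathbb P_{\rm AUF}\le e^{-2\delta}<1-\delta$. Optimizing over $T$ and using Lemma B.1(c, d),
$$r^\star\ge\Gamma(b')-q(1)-4q(c)\ge\Gamma(b)-2q(\log(8JL))-q(1)-4q(c).\qquad\square$$

### B.3 Proof of Thm. 3.4

**Upper bounds.** Fix $w\in W$ and put $R=|1-z^w|^2/(a_w^2\Lambda_p)$. Moving $p$ toward the point mass at $w$ cannot increase $\int\log\Lambda_p$. Hence $\int\alpha^{-1}\log(1+\alpha(R-1))\le0$ for $0<\alpha\le1/2$. The integrand is at least $-2$, so Fatou's lemma gives $\int R\le1$ as $\alpha\to0$. With $h_w=(1-z^w)/P$, this says
$$\int|h_w|^2\le\kappa a_w^2.\tag{9}$$
The rational function $h_w$ thus has no poles in the closed disc, and its Taylor coefficients satisfy $\sum_jh_{w,j}^2\le\kappa a_w^2$. Under the spectral policy,
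$$C_t-C_{t-w}=\sum_{j<t}h_{w,j}\,\varepsilon_{t-j}.\tag{10}$$
This proves the upper bound in (i). Lemma B.1(a) and a union bound over at most $nL$ constraints give $r^{\rm aff}\le\sqrt\kappa\,(\sqrt d+\sqrt{2\log(nL/\delta)})$.

**Lower bounds.** Take any policy with finite window variances, and a block of rounds $t_0+1,\dots,t_0+J$ with $t_0\ge L$. Condition on $\varepsilon_1,\dots,\varepsilon_{t_0}$ and on all other sources of randomness. Let $\Sigma$ be the conditional covariance of $(\langle u,C_{t_0+j}\rangle)_{j=1}^J$. Each coordinate contains a new independent summand of variance 1, so $\det\Sigma\ge1$.

Extend $x\in\mathbb R^J$ by zeros and define
$$x^\top Qx=\sum_{j=1}^J\sum_{w\in W}\frac{p_w}{a_w^2}(x_j-x_{j-w})^2 .$$
Define $\bar Q$ by summing over all $j\in\mathbb Z$ instead. By Parseval's identity, $x^\top\bar Qx=\kappa\sum_j(P*x)_j^2$. Keeping only $1\le j\le J$ leaves a unit triangular map, so $\det\bar Q\ge\kappa^J$.

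The matrix $\bar Q-Q$ is diagonal, with at most $L$ nonzero entries, each in $[0,1]$. Telescoping along a window with $p_w\ge1/L$ gives $x_j^2\le JL^3\,x^\top Qx$. So $Q^{-1}\bar Q$ has at most $L$ eigenvalues other than 1, each at most $1+JL^4$. The arithmetic–geometric mean inequality now gives
$$\frac1J\operatorname{tr}(Q\Sigma)\ge(\det Q)^{1/J}\ge\kappa_J:=\kappa(1+JL^4)^{-L/J}.$$
The left side is a weighted average of the conditional window variances divided by $a_w^2$. Taking expectations and letting $J\to\infty$ proves (i).

For an affine policy, the conditional laws are Gaussian. Whatever their means, some constraint in the block fails with conditional probability at least $\beta=\mathbb P(|G|>r/\sqrt{\kappa_J})$, where $G$ is standard normal. There are $\lfloor(n-L)/J\rfloor$ disjoint blocks, so $\mathbb P_{\rm AUF}\ge1-\delta$ forces $\beta\le2\delta/\lfloor(n-L)/J\rfloor$. Hence $r\ge(1-o(1))\sqrt{2\kappa_J\log(n/\delta)}$ for each fixed $J$. Letting $J\to\infty$ proves (ii). □

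### B.4 Proof of Thm. 3.5

Let $T$ attain $\rho$. By Prop. 3.2 with $b=1/2$, there are $\xi_v\ge0$ with $\sum_v\xi_v=\rho a(T)$ and $\sum_{v\in\pi}\xi_v^2\le1$ on every path $\pi$. Run a descent with $r=\rho$ against the scalar spectral policy. Supply the noise $\pm\xi_v$ that makes each visit bad, and zero noise in all other rounds. By Lemma B.2, (10), Cauchy–Schwarz and (9), some $w$ and $t$ satisfy
$$\rho a_w\le|C_t-C_{t-w}|\le\Big(\sum_{j<t}h_{w,j}^2\Big)^{1/2}\le\sqrt\kappa\,a_w .$$
Thus $\rho^2\le\kappa$.

If equality holds, then $h_{w,j}=0$ for $j\ge t$, so $P$ divides $1-z^w$. Therefore $P$ has $w_0:=\max\operatorname{supp}p$ distinct zeros on the circle. Each is a zero of $\Lambda_p$, and hence of $1-z^x$ for every $x\in\operatorname{supp}p$. This forces $x\ge w_0$. So $\operatorname{supp}p=\{w_0\}$, $P=1-z^{w_0}$ and $\kappa=a_{w_0}^{-2}$.

For any $w\in W$, the integral in (9) is now finite only if $w_0\mid w$, and it then equals $w/w_0$. So (9) is the stated condition.

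Conversely, assume the condition. The policy $m_t=C_{t-w_0}$ has window variances $w/w_0\le a_w^2/a_{w_0}^2$. Thm. 3.4(i) gives $\kappa\le a_{w_0}^{-2}$, and the single leaf $w_0$ gives $\rho^2\ge a_{w_0}^{-2}$. □

### B.5 Proof of Thm. 3.6

**Bounds on $\rho$.** We claim that $f(T)^2\le(4|T|^2-1)/3$. This holds for a leaf. For $T=(T_1,T_2)$, induction and concavity of $x\mapsto\sqrt{4x^2-1}$ give $f(T_1)+f(T_2)\le2\sqrt{(|T|^2-1)/3}$, which proves the claim. Since $\rho$ is attained, $\rho^2<4/3$.

Perfect binary trees give equality in the claim. For $W=\{1,\dots,k\}$, every label $x\le k-j$ has a perfect tree of depth $j$, by induction using $x=(x+1)-1$. Taking $j=k-1$ gives $\rho^2\ge\frac43(1-4^{-k})$.

For $x>y$ in $W$, the expression $x-(x-y)$ is a tree with three leaves and $f^2=1+(1+\sqrt5)^2=7+2\sqrt5$. This gives the lower bound on $\rho$.

For $W=\{1,2\}$, each internal node has a leaf labeled 2 as a child. A tree with $j$ leaves thus has value $f_j$, where $f_1=1$ and $f_{j+1}=\sqrt{1+(1+f_j)^2}$. We have $f_1<f_2/2<9/8<f_3/3$, and $f_{j+1}-f_j\le9/8$ for $j\ge3$. So $f_j/j$ is largest at $j=3$.

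**Bounds on $\kappa$.** Since $\Lambda_p$ is nonconstant with mean 2, Jensen's inequality gives $\kappa<2$.

For $1\le x\le L$, let $\gamma(x)=\int|1-z^x|^2/|P|^2\in[0,\infty]$. Let $U\subseteq\{1,\dots,L\}$ carry the $k$ smallest values $\gamma_1\le\dots\le\gamma_k$. By (9), $\gamma_k\le\kappa$. On the circle,
$$\frac1k\sum_{x\in U}|1-z^x|^2=\Big|1-\frac1k\sum_{x\in U}z^x\Big|^2+\frac1{k^2}\sum_{x,y\in U,\ y<x}|1-z^{x-y}|^2 .$$
Divide by $|P|^2$ and integrate. A polynomial with constant term 1 has nonnegative mean log-modulus, and $\int\log|P|=0$. By Jensen's inequality, the first term on the right therefore contributes at least 1.

The $i$-th smallest integer in $U$ has $i-1$ distinct differences from the smaller ones. Their $\gamma$-values sum to at least $\gamma_1+\dots+\gamma_{i-1}$. Hence
$$\frac1k\sum_{j=1}^k\gamma_j\ge1+\frac1{k^2}\sum_{j=1}^k(k-j)\gamma_j .$$
This rearranges to $k^2\le\sum_jj\gamma_j\le\kappa\,k(k+1)/2$, so $\kappa\ge2k/(k+1)$.

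Finally, let $W=\{1,\dots,k\}$ and $v=2k/(k+1)$, and consider the scalar rule $m_t=\frac1k\sum_{j=1}^kC_{t-j}$. Start it from $k$ independent $\mathcal N(0,v/2)$ values, independent of the noise. If the last $k$ values have pairwise differences of variance $v$, then
$$\operatorname{Var}(C_t-C_{t-w})=1+\frac{v(k-1)}{2k}=v\qquad\text{for each }w\le k.$$
So the property persists. Starting from zero instead removes an independent summand, which cannot increase the variances. Thm. 3.4(i) gives $\kappa\le v$. □
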